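# The Limit of Factorized Gradient Descent in Noisy Low-Tubal-Rank Tensor Recovery: Uniqueness, Distribution, and the Role of the Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies factorized gradient descent (FGD) for low-tubal-rank tensor recovery when the measurements are noisy and the tubal-rank is overestimated. Existing theory confines the iterates to a ball around the target, but it does not say whether FGD solves its nonconvex problem, or what it converges to. We answer both questions for Gaussian measurements, with a sample size linear in the tube length $n_3$ and free of the condition number. With probability close to one, all second-order stationary points give the same tensor, so FGD finds the exact least-squares estimator from almost every initial point. This estimator is close in total variation to a truncated T-eigenvalue decomposition of the target plus white noise. The proof uses the fact that Fourier slices are complex, and this is essential. If the Fourier transform is replaced by a real transform, such as the cosine transform, the expected number of local minimizers is exponential in $n_3$, however large the ratio of measurements to unknowns.

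**Index Terms.** Low-tubal-rank tensor recovery, factorized gradient descent, over-parameterization, Kac–Rice formula, level repulsion.

## I. Introduction

Videos, hyperspectral images and multichannel signals are often modeled as tensors of low tubal-rank [2]. The recovery problem is to estimate such a tensor $\mathcal X_\star\in\mathbb R^{n\times n\times n_3}$ from
$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i,\qquad i=1,\dots,m,$$
written $\mathbf y=\mathfrak M(\mathcal X_\star)+\mathbf s$. For a T-positive semi-definite (T-PSD) target, Liu, Han, Tang, Zhao and Wang [1] proposed to run gradient descent on
$$\min_{\mathcal F\in\mathbb R^{n\times r\times n_3}}\ \tfrac14\|\mathbf y-\mathfrak M(\mathcal F*\mathcal F^*)\|_2^2. \tag{1}$$
The method needs only an upper bound $r$ on the tubal-rank $r_\star$.

Of the four cases treated in [1], the one met in practice has both noise and $r>r_\star$. In that case $\mathcal X_\star$ does not solve (1), because the surplus columns of $\mathcal F$ fit the noise. The bound in [1] controls the distance to $\mathcal X_\star$. It leaves open whether (1) has spurious local minima, whether two runs of FGD agree, and how the output is distributed.

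The difficulty grows with the tube length. In each Fourier slice, the surplus columns choose among eigenvectors of a noise matrix. Among many slices, some have nearly tied eigenvalues, and the loss is then almost flat in some directions. The measurement operator couples all these directions. Whether the coupling creates local minima depends on how common near ties are. A gap below $g$ has probability of order $g^3$ in a complex Hermitian matrix, and of order $g^2$ in a real symmetric one. We show that this difference changes the landscape.

**Table I.** Guarantees for FGD with an overestimated tubal-rank.

| work | noise | initial point | conclusion |
|---|---|---|---|
| [1] | yes | spectral | error bound |
| [3] | no | small | error bound at a stopping time |
| [4] | yes | small | error bound at a stopping time |
| this paper | yes | almost any | global optimality, uniqueness and distribution of the limit |

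### A. Main contributions

- We prove that (1) has a single local minimizer $\mathcal F*\mathcal F^*$, with probability close to one, once $m\gtrsim r^2n^2n_3$. Nothing is assumed about the spectrum of the target, its multi-rank, or the noise level. For small noise and $r\le n^{1/4}$, $m\gtrsim r^2n^{3/2}n_3$ suffices.
- We identify the distribution of this minimizer in total variation. This gives a spectral-norm error bound without the condition number, and the leading constant in the Frobenius error.
- We prove that under a real transform the expected number of local minimizers is $e^{\Omega(n_3)}$, for arbitrarily large fixed $m/n_3$.

### B. Related work

*1) Recovery within the t-SVD framework.* Karnik et al. [3] and Liu et al. [4] analyzed FGD from small initialization, and local rates appear in [6]. Agyei-Kodie et al. [5] established a strict-saddle landscape for factorized tensor sensing. Tensor products based on other transforms were introduced in [7]. To our knowledge, no earlier result determines the limit of FGD in the noisy over rank case, or separates the landscapes of different transforms.

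*2) Other frameworks.* For noisy matrix sensing, restricted isometry places all second-order points near the target [8], [9], but does not make them coincide in the over rank case. Equivalence with a denoising problem is familiar for convex estimators, at the level of risks and empirical distributions [10], [11].

Counting critical points to prove that a random landscape is trivial is a method from spin glass theory [12], [13]. Two further ideas come from physics. Bray and Moore [14] computed the expected number of metastable states of vector spin glasses. The stability of such systems in a random field is governed by an inverse-square moment, which is finite for spins with three components and infinite for spins with two [15], [16]. Eigenvalue gaps play the same role here.

## II. Notations and preliminaries

Calligraphic letters denote tensors, and $\overline X^{(k)}$ is the $k$-th Fourier slice of $\mathcal X$. The t-product $*$ multiplies Fourier slices, and $\mathcal X^*$ has the conjugate transposed slices. The tubal-rank is the largest rank of a slice, and $\|\mathcal X\|=\max_k\|\overline X^{(k)}\|$. A tensor is T-PSD if all its Fourier slices are positive semi-definite.

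We write $\sigma_{\min}$ for the smallest nonzero eigenvalue of the slices of $\mathcal X_\star$, and $\bar r$ for their average rank. Put $M=m-1$ and $\psi(t)=t-1-\log t$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Definition 1 (Slice coordinates).** Keep one Fourier slice from each conjugate pair and set $\beta_k=2$ for it. Keep also the one or two real slices, with $\beta_k=1$. The map $x_k=\sqrt{\beta_k/n_3}\,\overline X^{(k)}$ is an isometry from the symmetric tensors onto a product of spaces of Hermitian or real symmetric matrices. We write $d$ for its dimension, $|\cdot|$ for its Euclidean norm, and $\varphi$ for its standard Gaussian density.

**Definition 2 (Truncation).** The tensors $\mathcal F*\mathcal F^*$ form the set
$$\mathbb K=\{x:\ x_k\succeq0,\ \operatorname{rank}x_k\le r\ \text{for all }k\}.$$
The nearest-point map $\Pi$ onto $\mathbb K$ keeps, in each slice, the positive eigenvalues among the $r$ largest. Fixing all the ranks gives a manifold, called a stratum, of dimension $p\le rnn_3$.

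**Definition 3 (Admissible pair).** A pair $(x,\xi)$ with $x\in\mathbb K$ is admissible if $\xi_kx_k=0$ for all $k$, and $\xi_k\succeq0$ whenever $\operatorname{rank}x_k<r$. Then $\xi$ is normal to the stratum of $x$. Let $B$ be the identity plus the second fundamental form of the stratum in the direction $\xi$.

The operator $B$ is block diagonal over the slices. Let $\lambda_i$ be the positive eigenvalues of $x_k$, and $\xi_{k,j}$ the eigenvalues of $\xi_k$ on $\ker x_k$. Rotating one eigenvector toward another shows that block $k$ has the eigenvalues
$$1+\xi_{k,j}/\lambda_i,\quad\text{each repeated }\beta_k\text{ times}, \tag{2}$$
and at most $r^2$ further eigenvalues equal to 1. We list all eigenvalues of $B$ as $b_1\le\dots\le b_p$, with $b_1=\infty$ if $p=0$, and set
$$\Phi_\omega(B)=\prod_j(b_j^2+\omega^2)^{1/2}.$$

Besides Gaussian concentration, we use the following results.

**(F1) Gordon's inequality [18], [11].** Let $G,g,g'$ be an independent standard Gaussian matrix and vectors of matching sizes. Let $a$ be continuous on a compact subset $S$ of the unit sphere. Then
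$$\mathbb P(\exists x\in S:|Gx|\le a(x))\le2\,\mathbb P(\exists x\in S:|g'|-\langle g,x\rangle\le a(x)).$$
If $G$ has $m$ rows, then $\sup_S\big||Gx|-\sqrt m\big|\le\mathbb E\sup_S\langle g,x\rangle+1+t$ with probability at least $1-2e^{-t^2/2}$.

**(F2) Stein identities [19].** Let $h$ be a vector field in the Gaussian Sobolev space $W^{1,2}$, with Jacobian $J$, and let $\delta=\langle Z,h\rangle-\operatorname{tr}J$. Then $\mathbb E\delta=0$, $\mathbb E\delta^2=\mathbb E|h|^2+\mathbb E\operatorname{tr}J^2$, and $\mathbb E[F\delta]=\mathbb E\langle\nabla F,h\rangle$ for Sobolev functions $F$ with both sides integrable. The first identity needs only $h\in W^{1,1}$.

**(F3) Rigidity [20].** Let $Z$ be an $N\times N$ standard Gaussian slice of type $\beta$. Let $\chi_j$ be the quantiles of the semicircle law with edge $\sqrt{2\beta N}$. The median of $\max_j|\lambda_j(Z)-\chi_j|$ is at most $C$.

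**(F4) Kac–Rice formula [17, Ch. 6].** Consider a smooth Gaussian field between spaces of equal dimension, with nondegenerate value at each point. Its zeros are almost surely nondegenerate. The expected weighted number of zeros is the integral of its density at zero, times the conditional expectation of the weight times the absolute Jacobian.

**(F5) Marchenko–Pastur theorem [21].** Let $W=G^TG$, with $G$ standard Gaussian of size $M\times p$, and let $Q$ be deterministic and symmetric. Suppose $p/M$ and the spectral distribution of $Q/M$ converge. For fixed $y/M$ in the upper half-plane, $\operatorname{tr}(W+Q+y)^{-1}-\operatorname{tr}(z_y+Q+y)^{-1}\to0$ in probability. Here $z_y$ is the unique solution in the upper half-plane of $z_y\,(1+\operatorname{tr}(z_y+Q+y)^{-1})=M$.

## III. Main results

### A. Formulation

The target is T-PSD with tubal-rank at most $r$. Each $\mathcal A_i$ is the symmetric part of a tensor with independent $\mathcal N(0,1)$ entries, and $s_i\sim\mathcal N(0,v^2)$ with $v>0$. All of these are independent. The FGD iteration of [1] is
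$$\mathcal F_{t+1}=\mathcal F_t-\eta\,\mathfrak M^*\big(\mathfrak M(\mathcal F_t*\mathcal F_t^*)-\mathbf y\big)*\mathcal F_t.$$

Let $\mathcal Z$ be distributed as $\mathcal A_1$, and let $\tau_\star$ be any positive solution of
$$M\tau_\star^2=v^2+\mathbb E\|\Pi(\mathcal X_\star+\tau_\star\mathcal Z)-\mathcal X_\star\|_F^2. \tag{3}$$
The expectation is continuous in $\tau_\star$, and it is at most $Crnn_3\tau_\star^2$ by (8) below. So when $m\gg rnn_3$, a solution exists and $\tau_\star^2=(1+O(rnn_3/m))\,v^2/m$.

We use a parameter $L$ in two regimes.

- *General regime:* $L=rn$, with no further assumption.
- *Small-noise regime:* $L=rn^{3/4}$, assuming $r\le n^{1/4}$ and $\sigma_{\min}\ge4nv\sqrt{n_3/m}$.

### B. Main theorems

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the following hold whenever $m\ge C_\varepsilon L^2n_3$.

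(a) With probability at least $1-\varepsilon$, problem (1) has a global minimizer, and every $\mathcal F$ with zero gradient and positive semi-definite Hessian gives the same tensor $\widehat{\mathcal X}=\mathcal F*\mathcal F^*$.

(b) The laws of $\widehat{\mathcal X}$ and $\Pi(\mathcal X_\star+\tau_\star\mathcal Z)$ are within $\varepsilon$ in total variation.

(c) With probability at least $1-\varepsilon$, for every bounded set of initial points and every sufficiently small $\eta$, FGD satisfies $\mathcal F_t*\mathcal F_t^*\to\widehat{\mathcal X}$ from Lebesgue-almost every point of that set.

**Corollary 1.** With probability at least $1-2\varepsilon$,
$$\|\widehat{\mathcal X}-\mathcal X_\star\|\le Cv\sqrt{n_3\,(n+\log(n_3/\varepsilon))/m}.$$
In the small-noise regime, with the same probability,
$$\|\widehat{\mathcal X}-\mathcal X_\star\|_F^2=\big(1+O_\varepsilon(n^{-1/4})\big)\,\frac{v^2nn_3}{m}\,\big(\bar r+2(r-\bar r)\big).$$

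Next, replace the Fourier matrix by $\sqrt{n_3}$ times any real orthogonal matrix [7]. All definitions carry over, with $n_3$ real slices.

**Theorem 2.** Use a real transform. Fix $1\le r<n$, a number $v_0>0$, and a positive semi-definite $n\times n$ matrix $A_0$ of rank at most $r$. There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, the following holds.

Suppose that all transformed slices of $\mathcal X_\star$ have the spectrum of $A_0$, that $m=\lceil\alpha n_3\rceil$, and that $v=v_0\sqrt{m/n_3}$. Then the number $N$ of strict local minimizers of $\|\mathbf y-\mathfrak M(\cdot)\|_2$ on $\mathbb K$ satisfies
$$\liminf_{n_3\to\infty}\frac1{n_3}\log\mathbb EN>0.$$

**Remark 1.** In the small-noise regime, $m$ may be a vanishing fraction of the number of entries when $r\ll n^{1/4}$. The general regime needs more measurements than entries, but allows any signal-to-noise ratio.

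**Remark 2.** Part (b) transfers every high-probability property of the denoising model to the limit of FGD. Corollary 1 gives two examples. The spectral bound has no condition number, unlike [1, Thm. 3(d)]. The Frobenius formula shows that each surplus unit of rank costs twice as much error as a true one.

**Remark 3.** Theorem 1 is proved by showing that the expected number of local minimizers obeying certain a priori bounds is at most $1+\varepsilon$. The minimizers counted in Theorem 2 obey bounds of the same form, so the two theorems contrast the same quantity. Theorem 2 concerns the expectation only. We do not prove that $N$ is large with high probability.

### C. Population-sample analysis

#### 1) Population analysis

For an admissible pair and $\tau>0$, put
$$h=\frac{x-x_\star}\tau,\qquad Z=h-\frac\xi\tau,\qquad H=|h|^2,\qquad P=\langle Z,h\rangle.$$
Let $d\mu_\tau=\varphi(Z)\,\tau^{-d}\,dx\,d\xi$ on admissible pairs, summed over the strata. Here $dx$ is volume on the stratum and $d\xi$ is Lebesgue measure on the normal space. This measure is a product over the slices.

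**Lemma 1.** For $s>-1$,
$$d\mathbb Q_{\tau,s}=\mathbf 1\{b_1>-s\}\det(B+sI)\,e^{-sP-s^2H/2}\,d\mu_\tau$$
is a probability measure. Under it, $Z'=Z+sh$ is standard Gaussian and $x=\Pi(x_\star+\tau Z'/(1+s))$. The nonzero eigenvalues of $\partial h/\partial Z'$ are $w_j=1/(b_j+s)$.

**Lemma 2.** Consider one slice under $\mathbb Q_{\tau,0}$, with $\tau\le4v/\sqrt m$. There are a number $H_0\in[0,Crn]$ independent of $\tau$, a random $T\ge1$ with $\mathbb Ee^{cT^2}\le C$, and weights $0\le\hat w_j\le w_j$, such that
$$|H-H_0|\le C(LT+T^2),\qquad P-\sum\hat w_j\le C(LT+T^2),\qquad \sum\hat w_j^2\le CL^2.$$
In the small-noise regime one may take $H_0=\beta_kn(2r-\operatorname{rank}x_{\star k})$.

For the proof of Theorem 1, let $\gamma$ be a small parameter and assume $M\ge\gamma^{-3}L^2n_3$. Set
$$\Lambda=\gamma^2M,\qquad H_\star=\mathbb E_{\mathbb Q_{\tau_\star,0}}H,\qquad u_\star=v^2/\tau_\star^2=M-H_\star.$$

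**Lemma 3.** Let $\tau\in[\tau_\star/2,2\tau_\star]$, $0<\omega\le2\sqrt\gamma$, $s=3\omega$ and $\nu=s+|\log(\tau/\tau_\star)|$. There are weights $0\le\tilde w_j\le w_j$ for which
$$\tilde\delta=P+sH-\sum\tilde w_j,\qquad\tilde V=\sum\tilde w_j^2,\qquad R=\exp(s\tilde\delta+4s^2\tilde V)$$
have the following properties.

(a) $\Phi_\omega(B)\,\mathbf 1\{b_1\ge-\omega\}\,d\mu_\tau\le R\,d\mathbb Q_{\tau,s}$.

(b) Under $\mathbb Q_{\tau,s}$, for $0\le\theta\le c$, $q\ge1$, and each $X\in\{\tilde\delta,\ H-H_\star,\ H_\star-H\}$,
$$\log\mathbb Ee^{\theta X}\le C(\Lambda\theta^2+\Lambda\nu\theta+\sqrt\Lambda\,\theta),\qquad\log\mathbb Ee^{qs^2\tilde V}\le C_q\Lambda s^2.$$

Part (b) is the only place where we use that all but two slices are complex.

#### 2) Finite sample analysis

In slice coordinates, $\mathbf y=Gx_\star+vg$, where $\widehat G=[G\ \ g]$ is a standard Gaussian $m\times(d+1)$ matrix. Put
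$$E=(x-x_\star,\,-v),\qquad\rho=\widehat GE,\qquad f(x)=\tfrac12|\rho|^2,\qquad(\zeta,\zeta_0)=\widehat G^T\rho/|\rho|.$$
When $\zeta_0<0$, define
$$\tau=-v\zeta_0/u_\star,\qquad u=v^2/\tau^2,\qquad\xi=\tau\zeta,\qquad z=|\rho|/\tau.$$
Then $\nabla f(x)=z\xi$. Since $|\rho|=\langle(\zeta,\zeta_0),E\rangle$, we have
$$z=u_\star+H-P. \tag{4}$$

Suppose that $\mathcal F$ is second-order stationary for (1), and let $x=\mathcal F*\mathcal F^*$. The vanishing gradient gives $\nabla f(x)_kx_k=0$. Perturbing a slice of $\mathcal F$ along its kernel gives $\nabla f(x)_k\succeq0$ if $\operatorname{rank}x_k<r$. So $(x,\nabla f(x))$ is admissible. Curves in the stratum lift to curves of factors, so the Hessian of $f$ on the stratum is positive semi-definite. We call any $x$ with these two properties a *second-order point*. When $\zeta_0<0$, its Hessian is $G_T^TG_T+z(B-I)$, where $G_T$ is the restriction of $G$ to the tangent space.

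**Lemma 4.** With probability at least $1-2e^{-c/\gamma}$, the function $f$ is coercive on $\mathbb K$, and every second-order point is *regular*, meaning that
$$\zeta_0<0,\qquad|u-M|+|z-M|\le C\gamma M,\qquad H\le C\Lambda,\qquad b_1\ge-C\gamma.$$

Let $e$ be the tangential part of $h/\sqrt{u+H}$, and let $\Sigma=I-ee^T$. With $W$ as in (F5), define
$$\mathsf H=\Sigma^{1/2}W\Sigma^{1/2}+z(B-I),\qquad\Psi=z^{-p}e^{-M\psi(z/M)}\,\mathbb E\big[\det\mathsf H\ \mathbf 1\{\mathsf H\succ0\}\big].$$

**Lemma 5.** For either kind of transform and any constant $u_\star>0$, the triples $(u,x,\xi)$ of second-order points with $\zeta_0<0$ have intensity measure
$$\frac{c_Mu_\star}{2u\sqrt{2\pi u}}\exp\Big\{\frac M2\psi\Big(\frac{u+H}M\Big)-\frac{(u-u_\star)^2}{2u}\Big\}\,\Psi\ \mathbf 1\{z>0\}\,d\mu_\tau\,du, \tag{5}$$
where $c_M=\sqrt2\,(1+O(1/M))$. Almost surely, their Hessians are positive definite.

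**Lemma 6.** Let $\omega_k=k/\sqrt M$, $k_1=\lceil\sqrt{\gamma M}\rceil$, and $2\le k_0<k_1$.

(a) We have
$$\Psi\le\mathbb P(\mathsf H\succ0)^{1/2}\Big[(1+C\gamma)\Phi_{\omega_{k_0}}(B)+C\sum_{k_0<k\le k_1}e^{-ck^2}\Phi_{\omega_k}(B)\Big]. \tag{6}$$

(b) Let $z\in[M/2,2M]$ and $b_1=-a$, with $C/\sqrt M\le a\le1$. Suppose that some weights $0\le\tilde w_j\le1/(b_j+3a)$ satisfy
$$\sum\tilde w_j\ge M-z-aM/100,\qquad\sum\tilde w_j^2\le cM. \tag{7}$$
Then $\mathbb P(\mathsf H\succ0)\le Ce^{-ca^2M}$.

### D. Main proofs

#### 1) Proof of Lemma 1

The map $(x,\xi)\mapsto(1+s)x-\xi$ has Jacobian $|\det(B+sI)|$. By (2), the condition $b_1>-s$ says that every eigenvalue of $-\xi_k$ on $\ker x_k$ lies below every positive eigenvalue of $(1+s)x_k$. Together with admissibility, this means $(1+s)x=\Pi((1+s)x-\xi)$. The map is therefore a bijection onto a set of full measure.

Its value is $(1+s)x_\star+\tau Z'$, and $\varphi(Z')=\varphi(Z)e^{-sP-s^2H/2}$. A change of variables proves the claims about $\mathbb Q_{\tau,s}$. Differentiating the inverse map shows that $\partial h/\partial Z'$ is $(B+sI)^{-1}$ on the tangent space and zero on the normal space. ∎

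#### 2) Proof of Lemma 2

Let $\|Z\|_{(2r)}$ be the Euclidean norm of the $2r$ largest singular values of $Z$. Since $x$ is a nearest point to $x_\star+\tau Z$, we have $H\le2P\le2\|Z\|_{(2r)}\sqrt H$. Hence
$$H\le2P\le4\|Z\|_{(2r)}^2\le C(rn+T^2), \tag{8}$$
where $T=1+(\|Z\|_{(2r)}-C\sqrt{rn})_+$ is sub-Gaussian. This settles the general regime, with $H_0=0$ and $\hat w=0$.

In the small-noise regime, put $A=x_{\star k}/\tau$, $\ell=\operatorname{rank}A$ and $\beta=\beta_k$. The nonzero eigenvalues of $A$ are at least $n$. Let $Z_\perp$ be the compression of $Z$ to $\ker A$, and let $Z_\parallel=Z-Z_\perp$. The latter is standard Gaussian in dimension $d_0=\beta n\ell+O(r^2)$.

Enlarge $T$ so that it also dominates
$$\|Z\|-C\sqrt n,\qquad\big||Z_\parallel|-\sqrt{d_0}\big|,\qquad\max_j|\lambda_j(Z_\perp)-\chi_j|.$$
These functions are 1-Lipschitz, so $T$ remains sub-Gaussian by (F3). If $T>n^{1/4}$, or if $n$ is bounded, then (8) and $\hat w=0$ suffice. Assume otherwise.

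Let $Y=A+Z$, and let $Y_1$ be its spectral part on the top $\ell$ eigenvalues. A unit vector $a$ in the span of the other eigenvectors has $|Aa|\le2\|Z\|$, so $a^*Aa\le|Aa|^2/n\le C$. By the Davis–Kahan theorem, that span makes an angle $O(n^{-1/2})$ with $\ker A$. Therefore $\|Y-Y_1-Z_\perp\|\le C$. It follows that $Y_1-A-Z_\parallel$ has norm $O(1)$ and rank $O(r)$, and that the remaining eigenvalues of $Y$ are $\chi_j+O(T)$.

Let $\chi_0=\sqrt{2\beta(n-\ell)}$. Since $r\le n^{1/4}$, we have $\chi_0-\chi_r\le C$. The next $r-\ell$ eigenvalues of $Y$ thus equal $\chi_0+O(T)$. Their spectral part $Y_2$ satisfies $\langle Y_2,A\rangle=O(r\sqrt n)$. From $h=Y_1-A+Y_2$, both $H$ and $P$ equal
$$d_0+(r-\ell)\chi_0^2+O(r\sqrt n\,T)=\beta n(2r-\ell)+O(r\sqrt n\,T).$$

The $w_j$ include $\beta$ copies of $\lambda_i(Y)/(\lambda_i(Y)-\lambda_j(Y))$ for each $i\le r<j$. We choose the lower bounds
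$$\hat w=1-\frac C{\sqrt n}\quad(i\le\ell),\qquad\hat w=\frac{\chi_0-CT}{\chi_0-\chi_{j-\ell}+CT}\quad(i>\ell),$$
and $\hat w=0$ for the remaining eigenvalues.

The semicircle average of $\chi_0/(\chi_0-\chi+CT)$ is $2-O(\sqrt{T/\chi_0})$. Replacing the integral by the sum and dropping $r$ terms costs $O(r\sqrt n)=O(n^{3/4})$ for each $i$. Hence $\sum\hat w_j\ge\beta n(2r-\ell)-CLT$. Finally, $\sum\hat w_j^2\le C\sqrt n\cdot rn\le CL^2$. ∎

#### 3) Proof of Lemma 3

**Claim (a), for any weights.** If $b_1\ge-\omega$, then $t=sw_j$ lies in $(0,3/2]$, and
$$w_j(b_j^2+\omega^2)^{1/2}=(1-2t+\tfrac{10}9t^2)^{1/2}\le e^{-t+5t^2/9}.$$
For $0\le t'\le t\le3/2$ we have $-t+5t^2/9\le-t'+4t'^2$. Indeed, if $t'\ge1/4$, the left side is nonpositive and the right side is nonnegative. Otherwise, use convexity in $t$ and the value $-1/4$ at $t=3/2$.

Also $d\mu_\tau/d\mathbb Q_{\tau,s}=e^{sP+s^2H/2}\prod w_j$. Taking $t'=s\tilde w_j$ gives (a). The same proof applies to a single slice.

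By Lemma 1, the quantities $(1+s)h$, $(1+s)w_j$ and $(1+s)(P+sH)$ under $\mathbb Q_{\tau,s}$ are distributed as $h$, $w_j$ and $P$ under $\mathbb Q_{\tau/(1+s),0}$. We use this scaling to transfer bounds proved at $s=0$. The next three steps concern one complex slice.

**Level repulsion.** Work at $s=0$, and put $V=\sum w_j^2$. By (2), the eigenvalues of $B$ come in equal pairs, apart from at most $r^2$ that equal 1. Each pair contributes a factor $b^2+\omega_*^2$ to $\Phi_{\omega_*}(B)$. Expanding the product gives, for $B\succ0$,
$$\Phi_{\omega_*}(B)\ge\tfrac12\omega_*^2(V-r^2)\det B.$$
Take $\omega_*=c/L$ and integrate against $\mu_\tau$. By (a) with the weights of Lemma 2, the left side has integral at most $C$. Thus
$$\mathbb EV\le CL^2. \tag{9}$$

**Moments.** Still at $s=0$, the map $Z\mapsto h$ is locally Lipschitz outside the closed set where $\lambda_r=\lambda_{r+1}\ge0$. This set has codimension at least two, so almost every line in a given direction misses it. With (9), this gives $h\in W^{1,2}$. By (F2), the variable $\delta=P-\sum w_j$ has mean zero, and $\mathbb E\delta^2\le CL^2$.

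Almost every ray $\{x_\star+\tau Z:\tau>0\}$ also misses that set. Along it, $\tau\,\partial_\tau H=2\langle h,Jh\rangle-2H$, because $JZ=Jh$. Since $\nabla H=2Jh$, (F2) and Lemma 2 give
$$|\tau\,\partial_\tau\mathbb EH|=|\operatorname{Cov}(H,\delta)-2\mathbb EH|\le CL^2. \tag{10}$$

**Choice of weights.** Return to $\mathbb Q_{\tau,s}$, where $\delta=P+sH-\sum w_j$. Put $\tilde w=w$ if $V\le s^{-2}$, and $\tilde w=\hat w$ otherwise. Then
$$\delta\le\tilde\delta\le C(LT+T^2),$$
and $\tilde\delta\ne\delta$ has probability at most $Cs^2L^2$ by (9). Hence $\mathbb E\tilde\delta^2\le CL^2$, and Cauchy–Schwarz gives $\mathbb E\tilde\delta\le CsL^2$. Moreover $\tilde V\le s^{-2}+CL^2$ and $\mathbb E\tilde V\le CL^2$.

Any variable $X\le C(LT+T^2)$ with $\mathbb EX^2\le CL^2$ satisfies
$$\log\mathbb Ee^{\theta X}\le\theta\,\mathbb EX+CL^2\theta^2\qquad(0\le\theta\le c).$$
For $\theta\le1/L$ this follows from $e^t\le1+t+t^2e^{t_+}$. For larger $\theta$ it follows from the tail of $T$. We apply it to $\tilde\delta$ and to $\pm(H-\mathbb EH)$. By (10), the mean of $H$ is within $CL^2\nu$ of its mean under $\mathbb Q_{\tau_\star,0}$.

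If $sL\ge1$, then $s^2\tilde V\le Cs^2L^2$. Otherwise $s^2\tilde V$ is bounded by $C$ and has mean at most $Cs^2L^2$. In both cases $\log\mathbb Ee^{qs^2\tilde V}\le C_qL^2s^2$.

**Summation.** On the at most two real slices, put $\tilde w=\hat w$. Lemma 2 gives the same bounds there, with an extra term $CL\theta$ in the first. The slices are independent and $L^2n_3\le\Lambda$. Summing proves (b). ∎

#### 4) Proof of Lemma 4

Consider the pairs $(x',t)$ where $x'$ has tubal-rank at most $4r$ and $t\in\mathbb R$. The unit vectors in this cone have Gaussian width at most $C\sqrt{rnn_3}$. By (F1) and polarization, with the stated probability,
$$|\langle\widehat GE_1,\widehat GE_2\rangle-m\langle E_1,E_2\rangle|\le\gamma m|E_1||E_2| \tag{11}$$
for all such pairs $E_1,E_2$ of tubal-rank at most $2r$. This implies coercivity.

Let $x$ be a second-order point, let $\Delta=x-x_\star$, and let $\Pi_k^\perp$ project onto $\ker x_k$. Test the Hessian on the directions in (2), and use admissibility on the slices of rank below $r$. With (11), this gives
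$$-\nabla f(x)_k\preceq(1+\gamma)m\,\lambda_r(x_k)\Pi_k^\perp. \tag{12}$$

The matrix $x_k$ is a nearest positive semi-definite matrix of rank at most $r$ to $x_k+\lambda_r(x_k)\Pi_k^\perp$. Comparing it with $x_{\star k}$ yields $2\lambda_r(x_k)\langle\Pi_k^\perp,x_{\star k}\rangle\le|\Delta_k|^2$. Therefore
$$m(|\Delta|^2-\gamma|\Delta||E|)\le\langle\nabla f,\Delta\rangle=-\langle\nabla f,x_\star\rangle\le\tfrac12(1+\gamma)m|\Delta|^2.$$
Hence $|\Delta|\le3\gamma v$. Now (11) shows that $|\rho|/v$ and $-\zeta_0$ both equal $(1+O(\gamma))\sqrt m$. The bounds on $u$, $z$ and $H$ follow, and (12) gives the bound on $b_1$. ∎

#### 5) Proof of Lemma 5

On each stratum, apply (F4) to the Gaussian field
$$(x,\rho)\mapsto(G_T^T\rho,\ \widehat GE-\rho),\qquad\rho\ne0.$$
Its values are nondegenerate because $v>0$. At a zero, its absolute Jacobian is the absolute determinant of the Hessian.

Split $\widehat G$ into its row $(\zeta,\zeta_0)$ in the direction of $\rho$, and $M$ independent rows $G'$. The field vanishes exactly when $\zeta$ is normal, $\langle(\zeta,\zeta_0),E\rangle=|\rho|$, and $G'E=0$. Given the last condition, the rows of $G'$ have covariance $\Sigma$ on the tangent space. The Hessian is then distributed as $\mathsf H$.

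In polar coordinates for $\rho$, the intensity is
$$\frac{|S^M|}{(2\pi)^{(M+1)/2}}\,\varphi(\zeta)\,e^{-\zeta_0^2/2}\,\frac{|\rho|^{M-p}}{|E|^M}\,\mathbb E[\det\mathsf H\,\mathbf 1\{\mathsf H\succ0\}]\ dx\,d\zeta\,d\zeta_0.$$
Substitute $\zeta_0=-u_\star/\sqrt u$, $\zeta=\xi/\tau=h-Z$, $|\rho|=z\tau$ and $|E|^2=\tau^2(u+H)$. By (4),
$$-\frac{|\zeta|^2+\zeta_0^2}2=-\frac{|Z|^2}2-z+\frac{u+H}2-\frac{(u-u_\star)^2}{2u}.$$
This gives (5) with $c_M=|S^M|(M/2\pi \mathrm e)^{M/2}$. Stirling's formula gives the stated value of $c_M$. ∎

#### 6) Proof of Lemma 6

**Two moments of a determinant.** Let $Q=\operatorname{diag}(q_j)$ and $D_M(Q)=\mathbb E\det(W+Q)$. Write $(M)_k$ for the falling factorial. Then
$$\det(W+Q)=\sum_I\det W_I\prod_{j\notin I}q_j,\qquad\mathbb E\det W_I=(M)_{|I|}.$$
Gram determinants are products of squared distances. So if $|I\cap I'|=l$,
$$\mathbb E\det W_I\det W_{I'}=(M)_l\,(M+2)_l\,(M-l)_{|I|-l}\,(M-l)_{|I'|-l}.$$
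Vandermonde's identity gives $(M+2)_l=\sum_k\binom lk(k+1)!\,(M-k)_{l-k}$. Summing over $I$ and $I'$,
$$\mathbb E\det(W+Q)^2=\sum_{S\subset[p]}(M)_{|S|}\,(|S|+1)!\ D_{M-|S|}(Q_{S^c})^2. \tag{13}$$
For $q_j=z(b_j-1)$, the inverse Laplace transform of a power gives
$$D_M(Q)=\frac{M!\,z^{p-M}e^z}{2\pi}\int_{\mathbb R}\prod_j(b_j+it)\,\frac{e^{izt}\,dt}{(1+it)^{M+1}}. \tag{14}$$

Set $\mathsf D(B)=z^{-p}e^{-M\psi(z/M)}\det(W+z(B-I))$. Let $t$ have density proportional to $(1+t^2)^{-(M-p+1)/2}$. Let $\Gamma$ be an independent Gamma variable of shape 2, so that $\mathbb E\Gamma^k=(k+1)!$.

Insert (14) in (13), take absolute values, and use Jensen's inequality, Stirling's formula and $(M)_k\ge(M-p)^k$. The result is
$$\mathbb E\,\mathsf D(B)^2\le(1+C\gamma)\,\mathbb E\,\Phi_{\boldsymbol\omega}(B)^2,\qquad\boldsymbol\omega^2=t^2+\frac\Gamma{M-p}. \tag{15}$$
Here $\mathbb P(\boldsymbol\omega>y)\le C(1+y^2)^{-cM}$.

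**Removing $\Sigma$.** Let $B'=\Sigma^{-1/2}B\Sigma^{-1/2}$. Since $\Sigma^{-1}\succeq I$,
$$\Sigma^{-1/2}\mathsf H\Sigma^{-1/2}\preceq W+z(B'-I). \tag{16}$$
Only one singular value of $\Sigma$ differs from 1. By Horn's inequalities, the singular values of $B'$ are weakly log-majorized by those of $B$ with the largest divided by $\det\Sigma$. The function $y\mapsto\log(e^{2y}+\omega^2)$ is convex and increasing. Hence
$$\det\Sigma\cdot\Phi_\omega(B')\le\Phi_\omega(B).$$

**Claim (a).** Cauchy–Schwarz, (15) and (16) now give
$$\Psi^2\le(1+C\gamma)\,\mathbb P(\mathsf H\succ0)\,\mathbb E\,\Phi_{\boldsymbol\omega}(B)^2.$$
Split the range of $\boldsymbol\omega$ at the points $\omega_k$, $k\ge k_0$. For $\omega>\omega_{k_1}$, use $\Phi_\omega\le(\omega/\omega_{k_1})^p\Phi_{\omega_{k_1}}$. Since $p\le\gamma k_1^2$, this part of the expectation is at most $Ce^{-ck_1^2}\Phi_{\omega_{k_1}}^2$. Taking square roots term by term proves (6).

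**Claim (b).** The eigenvalues of $B'$ satisfy $b_1'\le-a$. They also satisfy $b_j'\le b_{j+1}$, because $B$ and $B'$ have the same compression to $e^\perp$. By (16), we may therefore replace $\mathsf H$ by $W+Q$, where $Q$ is diagonal with entries $z(b_j-1)$, $j\ne2$.

Put $z'=z(1+a/4)$. If $z'\ge M$, positivity requires $W_{11}>z(1+a)\ge M(1+a/2)$, and a chi-square tail bound finishes the proof.

Suppose $z'<M$. Since $\tilde w_1+\tilde w_2\le1/a\le aM/100$, (7) gives $\sum_{j\ge3}\tilde w_j\ge M-z'$. Decrease these weights until equality holds, and delete the coordinates $j\ge3$ of weight zero.

Consider $Q+(az/4)I$. Its first entry is $z'(b_*-1)$, with $b_*\in[-a/2,-a/3]$. Its other entries are at most $z'(1/\tilde w_j-1)$. Raise them to these values and call the result $Q'$.

Let $\mathsf D'$ be the determinant of $W+Q'$, normalized as $\mathsf D$ with $z'$ in place of $z$, and multiplied by $\prod_{j\ge3}\tilde w_j$. By (14),
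$$\mathbb E\mathsf D'=\int(b_*+it)\prod_{j\ge3}(1+it\tilde w_j)e^{-it\tilde w_j}\ \kappa(t)\,dt,$$
where $\kappa(t)\propto e^{iMt}(1+it)^{-M-1}$ has integral 1.

Let $U=\sum_{j\ge3}\max(1,\tilde w_j^2)\le2cM$. By telescoping and Bernoulli's inequality, the product differs from 1 by at most $t^2U(1+t^2)^{U/2}$. Hence
$$|\mathbb E\mathsf D'-b_*|\le C|b_*|U/M+C/\sqrt M,$$
and so $\mathbb E\mathsf D'\le-a/6$. By (15),
$$\mathbb E\mathsf D'^2\le C\,\mathbb E(b_*^2+\boldsymbol\omega^2)(1+\boldsymbol\omega^2)^U\le Ca^2.$$
Thus $\mathbb P(\mathsf D'<0)\ge c$. In particular, the set $\mathbb S$ of matrices $G$ for which $G^TG+Q+(az/4)I$ has a negative direction has Gaussian measure at least $c$.

Let $G^TG+Q\succ0$ and $\widetilde G\in\mathbb S$. Some unit vector $y$ satisfies
$$|\widetilde Gy|^2+az/4<-y^TQy<|Gy|^2.$$
Since $-y^TQy\le2z$, the distance from $G$ to $\widetilde G$ is at least $ca\sqrt M$. Gaussian concentration proves (b). ∎

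#### 7) Proof of Theorem 1

Fix large $k_0$ and $q$, and then take $\gamma$ small. For a Borel set $\mathbb B\subset\mathbb K$, let $N(\mathbb B)$ count the regular second-order points in $\mathbb B$. Put
$$\bar u=\frac{u-u_\star}{\sqrt M},\qquad\Theta=\exp\Big(\frac{(H-H_\star)^2}{\gamma M}\Big)\mathbf 1\{H\le C\Lambda\}.$$
At a regular point, $u+H-M=\sqrt M\bar u+H-H_\star=O(\gamma M)$. Therefore
$$\frac M2\psi\Big(\frac{u+H}M\Big)\le(1+C\gamma)\frac{\bar u^2}4+\frac{(H-H_\star)^2}{\gamma M}.$$
Lemma 5 gives
$$\mathbb EN(\mathbb B)\le(1+C\gamma)\int\frac{e^{-(1-C\gamma)\bar u^2/4}}{2\sqrt\pi}\Big[\int_{\text{regular}}\Psi\,\Theta\,\mathbf 1_{\mathbb B}\,d\mu_\tau\Big]d\bar u. \tag{17}$$

**Moment bounds.** Apply Lemma 3 with $\omega=\omega_k$, where $k_0\le k\le k_1$. Then $\sqrt\Lambda\,\nu\le C\gamma(k+|\bar u|)$. On $\{H\le C\Lambda\}$, Lemma 3(b) shows that $|H-H_\star|/\sqrt\Lambda$ is at most $C(1+\sqrt\Lambda\,\nu)$ plus a sub-Gaussian variable. Hence, under $\mathbb Q_{\tau,s}$,
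$$\mathbb E(R\Theta)^q\le\exp\big(C_q\gamma(k^2+\bar u^2)\big). \tag{18}$$
The same bound holds for $\mathbb ER^q$.

**Points with negative curvature.** Suppose that $-b_1\in(\omega_{k-1},\omega_k]$ with $k>k_0$. For a small absolute constant $c_2$, consider the event
$$H-H_\star\ge-c_2\omega_kM,\qquad\tilde\delta\le c_2\omega_kM,\qquad\tilde V\le c_2M.$$
By Lemma 3(b) and Chernoff's bound with $\theta=s$, it fails with $\mathbb Q_{\tau,s}$-probability at most $Ce^{-ck^2+C\gamma\bar u^2}$. By (4),
$$z+\sum\tilde w_j-M=(H-H_\star)+sH-\tilde\delta.$$
So (7) holds on the event, and there $\mathbb P(\mathsf H\succ0)\le Ce^{-ck^2}$. Combining these facts with Lemma 3(a), (18) and Hölder's inequality,
$$\int_{\text{regular}}\mathbb P(\mathsf H\succ0)^{1/2}\,\Phi_{\omega_k}\Theta\,\mathbf 1\{\omega_{k-1}<-b_1\le\omega_k\}\,d\mu_\tau\le Ce^{-ck^2+C_q\gamma\bar u^2}. \tag{19}$$

**Summation.** Insert (6) into the bracket in (17). Regularity ensures $-b_1\le\omega_{k_1}$. There are three kinds of terms.

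- Terms with $\omega_k<-b_1$ are covered by (19), because $\Phi_\omega$ increases with $\omega$.
- Terms with $k>k_0$ and $\omega_k\ge-b_1$ are covered by Lemma 3(a), (18) and their factor $e^{-ck^2}$.
- For the term with $k=k_0$ and $\omega_{k_0}\ge-b_1$, we use Lemma 3(a), Hölder's inequality and $t^{1-1/q}\le t+1/q$.

The bracket is thus at most
$$e^{C_q\gamma(k_0^2+\bar u^2)}\big(\mathbb Q_{\tau,3\omega_{k_0}}(x\in\mathbb B)+1/q+Ce^{-ck_0^2}\big). \tag{20}$$

It remains to compare noise levels. Since $\det B\le\Phi_\omega(B)$, Lemma 3(a) gives $d\mathbb Q_{\tau,0}/d\mathbb Q_{\tau,s}\le R$. By Lemma 3(b), $\mathbb ER^2\le1+o(1)$ as $\gamma\to0$, provided $\sqrt M\nu$ stays bounded. The laws of $\Pi(x_\star+\tau Z)$ and $\Pi(x_\star+\tau Z/(1+s))$ are then $o(1)$ apart in total variation.

Consequently, for each fixed $\bar u$, the probability in (20) equals $\mathbb Q_{\tau_\star,0}(x\in\mathbb B)+o(1)$. All these estimates are uniform in $\mathbb B$, the dimensions and the target. Integrating in (17) gives
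$$\mathbb EN(\mathbb B)\le\mathbb P\big(\Pi(x_\star+\tau_\star Z)\in\mathbb B\big)+\varepsilon/4 \tag{21}$$
for suitable $k_0,q,\gamma$ depending only on $\varepsilon$. We take $C_\varepsilon=2\gamma^{-3}$.

**Proof of claim (a).** Let $\Omega$ be the event of Lemma 4. We may assume $\mathbb P(\Omega)\ge1-\varepsilon/4$. On $\Omega$ a global minimizer exists, so $N(\mathbb K)\ge1$. By (21),
$$\mathbb P(\Omega,\ N(\mathbb K)\ge2)\le\mathbb EN(\mathbb K)-\mathbb P(\Omega)\le\varepsilon/2.$$
On $\Omega$, every second-order point is counted by $N(\mathbb K)$. This proves (a).

**Proof of claim (b).** Let $\widehat{\mathcal X}$ be a global minimizer whenever one exists. Then $\mathbb P(\widehat{\mathcal X}\in\mathbb B)\le\mathbb EN(\mathbb B)+\varepsilon/4$ for every $\mathbb B$, and (21) applies.

**Proof of claim (c).** On $\Omega$, the objective in (1) is a coercive polynomial. For small $\eta$, the iterates stay in a compact sublevel set and converge to a critical point [22]. For almost every initial point, the Hessian at the limit has no negative eigenvalue [23]. Now apply (a). ∎

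**Proof of Corollary 1.** By (b), it suffices to treat the denoising model. Weyl's inequality gives $\|\Pi(\mathcal X_\star+\tau_\star\mathcal Z)-\mathcal X_\star\|\le2\tau_\star\|\mathcal Z\|$. A union bound over the slices gives $\|\mathcal Z\|\le C\sqrt{n_3(n+\log(n_3/\varepsilon))}$ with probability at least $1-\varepsilon$.

The squared Frobenius error is $\tau_\star^2H$. By Lemma 2 and Markov's inequality, $H=nn_3(2r-\bar r)+O(Ln_3/\varepsilon)$ with probability at least $1-\varepsilon$. ∎

#### 8) Proof of Theorem 2

Constants may now depend on $n,r,A_0,v_0$. Rotate each slice, and multiply $x_\star$ and $v$ by $\sqrt{n_3}$. Then $x_{\star k}=A_0$ and $v^2=v_0^2m$.

**A tilted law for one slice.** Let $\tau^2\in[v_0^2/2,2v_0^2]$. For one slice under $\mathbb Q_{\tau,0}$, put $\delta=P-\sum w_j$ and $V=\sum w_j^2$.

The eigenvalues of $A_0+\tau Z$ have density at most $Ce^{-c|\lambda|^2}\prod_{i<j}|\lambda_i-\lambda_j|$. On compact sets, the density is at least a constant times this product. When the largest $w_j$ exceeds 1, it equals $w_{\max}=\lambda_r/(\lambda_r-\lambda_{r+1})$. So for $y\ge2$,
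$$\mathbb E\big[e^{c|Z|^2}\mathbf 1\{w_{\max}>y\}\big]\le Cy^{-2}, \tag{22}$$
$$\mathbb P\big(w_{\max}\in[y,2y],\ \text{all other }w_j\le C,\ |Z|\le C\big)\ge cy^{-2}. \tag{23}$$
In particular $h\in W^{1,1}$ and $\mathbb E\delta=0$. However $\mathbb EV=\infty$, in contrast with (9).

For small $\theta>0$, let $\pi$ be the law of $Z$ with density
$$\Xi^{-1}\exp\big(\theta\delta-\theta^2(H+V)/2\big)$$
relative to the Gaussian law, where $\Xi$ normalizes. Bars denote means under $\pi$. Lemma 1 with $s=-\theta$ says that
$$\mathbb E\Big[e^{\theta P-\theta^2H/2}\prod_j(1-\theta w_j)_+\Big]=1.$$
We have $e^{-t-t^2/2}\ge(1-t)_+$ for $t\ge0$. On the event in (23) with $y=1/\theta$, the product above vanishes, while the integrand of $\Xi$ is at least $c$. Therefore
$$1+c\theta^2\le\Xi\le\mathbb Ee^{\theta P}\le1+C\theta. \tag{24}$$

The density of $\pi$ differs from 1 by at most $Ce^{c|Z|^2/2}\min\{1,\theta(1+w_{\max})\}$. With (22), (23) and $\mathbb E\delta=0$, this gives
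$$c\log\tfrac1\theta\le\bar V\le C\log\tfrac1\theta,\qquad|\bar\delta|\le C\theta\log\tfrac1\theta.$$
The means of $H$, $\sum w_j$ and $\langle h,Jh\rangle$ are at most $C$. The relative entropy of $\pi$ is
$$\mathrm{KL}=\theta\bar\delta-\theta^2(\bar H+\bar V)/2-\log\Xi. \tag{25}$$

**Choice of parameters.** Write $u_1=\alpha v_0^2/\tau^2\in[\alpha/2,2\alpha]$. Fix small $c_3,\theta_2>0$, and let $\alpha$ be large. We solve
$$\bar V=\alpha-c_3,\qquad u_1+\bar H-\alpha=\frac{2\alpha\bar\delta}{\alpha+\bar H}$$
for $(\theta,u_1)$. In the first equation, the left side minus the right side is negative at $\theta=\theta_2$ and positive for very small $\theta$, uniformly in $u_1$. In the second, it is negative at $u_1=\alpha/2$ and positive at $u_1=2\alpha$, uniformly in $\theta$. All means are continuous, so the Poincaré–Miranda theorem gives a solution with $\theta\le\theta_2$.

Define
$$S=\frac\alpha2\psi\Big(\frac{u_1+\bar H}\alpha\Big)-\frac{(u_1+\bar H-\alpha-\bar\delta)^2}{2u_1}-\mathrm{KL}.$$
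By Taylor expansion, the first two terms sum to
$$\frac{\bar\delta^2}{2(\alpha+\bar H)}+O(|\bar\delta|^3)\ge\theta\bar\delta-\frac{\theta^2(\alpha+\bar H)}2-C|\bar\delta|^3.$$
By (24) and (25),
$$S\ge\log\Xi-c_3\theta^2/2-C\theta^3\log^3(1/\theta)>0$$
if $c_3$ and $\theta_2$ were chosen small enough.

Now condition $\pi$ on a large compact set on which $A_0+\tau Z$ has simple nonzero eigenvalues, and recompute the means and the entropy. The inequalities $S>0$ and $\bar V<\alpha$ persist. The $w_j$ now lie in a compact subset of $(0,\infty)$. From here on, constants may also depend on $\alpha$ and this set.

**The Hessian.** Apply Lemma 5 with $u_\star=n_3(\alpha+\bar\delta-\bar H)$. Restrict (5) to $|u-n_3u_1|\le1$, to $b_1>0$, and to slices $Z_k$ in the compact set whose empirical law is within $o(1)$ of $\pi$. By Sanov's theorem, the tolerance can be chosen so that this set has $\mathbb Q_{\tau,0}$-probability at least $e^{-n_3(\mathrm{KL}+o(1))}$. On it, (4) gives
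$$z+\sum w_j=M+o(n_3),\qquad\sum w_j^2\le M-cn_3. \tag{26}$$

We have $\Sigma^{-1/2}\mathsf H\Sigma^{-1/2}=W+Q$, where
$$Q=z(B''-I),\qquad B''=\Sigma^{-1/2}(B-ee^T)\Sigma^{-1/2}.$$
For large $\alpha$, both $|e|^2$ and $e^TB^{-1}e$ are at most $1/2$. So the spectrum of $B''$ stays in a compact subset of $(0,\infty)$. Since $B''-B$ has rank at most two, (26) also holds for the inverse eigenvalues of $B''$.

By (26), the function $y\mapsto y(1+\operatorname{tr}(y+Q)^{-1})$ equals $M+o(n_3)$ at $y=z$, and its derivative there is at least $c$. We can therefore choose $z_1<z$ and $Q_1=Q-c'n_3I$ with
$$z_1+Q_1\succeq c'n_3I,\qquad z_1\big(1+\operatorname{tr}(z_1+Q_1)^{-1}\big)\le M-c'n_3.$$
For every unit vector $a$ with $a^TQ_1a\le0$, Cauchy–Schwarz gives
$$\langle g,a\rangle+\sqrt{-a^TQ_1a}\le\sqrt{z_1\big(1+g^T(z_1+Q_1)^{-1}g\big)}.$$
With probability tending to one, the right side is less than $|g'|$. By (F1), $W+Q\succeq c'n_3I$ with probability tending to one.

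The positive derivative and the implicit function theorem show that the solution $z_y$ in (F5) satisfies $z_0=z+o(n_3)$. The function
$$y\mapsto\log\det(z_y+Q+y)+M\psi(z_y/M)$$
has derivative $\operatorname{tr}(z_y+Q+y)^{-1}$. Integrating (F5) over $y\ge0$, where the spectral gap makes it valid, gives
$$\log\det(W+Q)=\log\det(zB'')+M\psi(z/M)+o(n_3)$$
in probability. Hence $\Psi\ge e^{-o(n_3)}\det B$.

**Counting.** On $\{b_1>0\}$ we have $\det B\,d\mu_\tau=d\mathbb Q_{\tau,0}$. The restricted integral of (5) is therefore at least $e^{n_3(S-o(1))}$.

Each point counted has a positive definite Hessian on its stratum. On slices of rank below $r$, its gradient is positive definite on $\ker x_k$. By taking Schur complements, every nearby point of $\mathbb K$ is a point of the stratum plus a positive semi-definite term supported on these kernels. That term increases $f$ to first order. Each point counted is thus a strict local minimizer. ∎

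## IV. Conclusion

We have determined the limit of FGD in the noisy over rank case. With a number of Gaussian measurements linear in the tube length, the limit is the unique least-squares estimator, and it is distributed almost as a truncation of the target plus white noise. The result rests on the repulsion of eigenvalues in complex Fourier slices. Real transforms have weaker repulsion, and the expected number of local minimizers is then exponential in the tube length.

Three questions remain open. We do not claim that the dependence on $n$ and $r$ in Theorem 1 is optimal. Theorem 1(c) gives no bound on the number of iterations. Finally, it would be valuable to know whether the many local minimizers in Theorem 2 are present with high probability.
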